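# Limits of Extrapolating the DP-SGD Learning Rate from a Subsample

Claude

*Autonomous unpublished manuscript*

## Abstract

Koskela and Kulkarni (2023) make private hyperparameter tuning cheaper by tuning DP-SGD on $m$ records and multiplying the best learning rate by $\rho=n/m$ before training on $n$ records. We determine how far this extrapolation step can be improved in the worst case. We use the noise-dominated model of DP-SGD that motivates their rule, and consider rules that see only the expected losses of tuning runs, up to a fixed relative error. A rule is judged by the ratio of its final loss to that of the best learning rate for $n$ records.

For quadratic losses, the optimal ratio is, up to logarithms, $\rho^2$ for rules based on the best subsample learning rate, $\rho^{4/3}$ for rules based on the winner of one grid selection with an arbitrary score, and $\rho$ for arbitrary rules. The second rate is attained at no extra privacy cost: select by loss divided by $\sqrt\eta$, and multiply the winner by $\rho^{2/3}$. For smooth convex losses, no rule has a bounded ratio for any $\rho>1$, even if it sees the loss curves at all sizes up to $m$.

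## 1 Introduction

We ask how much a subsample reveals about the learning rate that should be used on a larger dataset. The question arises from the method of Koskela and Kulkarni (2023) for differentially private (DP) hyperparameter tuning. They run private selection on a subsample of size $m$, and then train on $n$ records with the same clipping constant, noise multiplier, sampling ratio and number of steps. The learning rate is multiplied by $\rho=n/m$.

Their privacy analysis holds for every extrapolation rule, but the utility of the method depends on the rule. They support linear scaling by experiments and by heuristics for quadratic losses with dominant DP noise. They also ask for black-box extrapolation methods in the spirit of Klein et al. (2017).

We study the minimax version of this problem. For quadratic losses, going from $m$ to $n$ records can lower the optimal loss by a factor of up to $\rho^2$. We show that any rule based on the best subsample learning rate can lose almost all of this factor. A different selection score provably does better, and we find the optimal score and scaling exponent. For general convex losses, we show that black-box extrapolation from approximate loss curves has no worst-case guarantee.

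### 1.1 Related Work on Hyperparameter Transfer

Liu and Talwar (2019), Papernot and Steinke (2022) and Koskela et al. (2024) bound the privacy cost of selecting among private training runs. We study the separate loss of utility caused by extrapolation.

Linear scaling for DP-SGD was proposed by van der Veen et al. (2018). De et al. (2022) observed that it holds only over a limited range of batch sizes. Monzio Compagnoni et al. (2026) derive a linear dependence on the privacy budget by minimizing an upper bound. Sander et al. (2023) and Wang et al. (2026) transfer hyperparameters from proxies whose noise level matches that of the target, whereas our proxy is $\rho$ times noisier. Ghosh et al. (2025) and Wen et al. (2026) study asymptotic transfer across width and training horizon, including examples where fast transfer fails. We know of no earlier lower bound covering all extrapolation rules in our setting, or of a matching upper bound.

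Several ingredients are standard: the noisy quadratic model (Zhang et al., 2019), Richardson extrapolation and two-point lower bounds. Our level rule resembles the one-standard-error rule (Breiman et al., 1984). Weighting a loss by a power of the tuned parameter resembles the rule of Hanke and Raus (1996). Our impossibility results are similar in spirit to that of Bakushinskii (1984) for inverse problems.

### 1.2 Our Contributions

- For quadratic losses and loss values known to relative error $\tau\in(0,1/10]$, we prove the following bounds on the worst-case ratio, up to absolute constants. Here $\psi(x)\asymp 1+x/\sqrt{\log(2+x)}$.

| What the rule uses | Lower bound | Upper bound |
|---|---|---|
| Best learning rate at size $m$, or the loss curve up to an additive constant | $\rho^2/\log\rho$ | $\rho^2$ |
| Winner of one grid selection at size $m$, with any score | $\tau^2\rho^{4/3}/\log^2\rho$ | $\rho^{4/3}$ |
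| Loss curve at size $m$ | $\rho/\log\rho$ | $\rho/\sqrt{\log\rho}$ |
| Loss curves at all sizes up to $m$ | $\psi(\rho\sqrt\tau)$ | $\psi(\rho\sqrt\tau)$ |

- The rule for the second row changes only the score and the scaling exponent in the method of Koskela and Kulkarni, so their privacy bounds apply unchanged.

- For every $\rho>1$ and $\tau>0$, we construct smooth convex losses on which every rule has an arbitrarily large ratio.

## 2 Background: DP-SGD and Extrapolation Rules

On $k$ records, each step of DP-SGD (Abadi et al., 2016) draws a Poisson batch with ratio $\gamma$ and clips its gradients to norm $C$. It adds Gaussian noise of standard deviation $\sigma C$ to their sum and divides by $\gamma k$. Following Koskela and Kulkarni (2023, Section 3.2), we model the regime in which clipping is inactive and DP noise dominates sampling noise:

$$
\theta_{j+1}=\theta_j-\eta\big(\nabla L(\theta_j)+Z_j\big),\qquad Z_j\sim\mathcal N(0,s_k^2I_d),\qquad s_k=\frac{\sigma C}{\gamma k}. \tag{2.1}
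$$

We start at $\theta_0=0$, run $T$ steps, and allow any real size $k>0$. Throughout, $L$ is convex, nonnegative, not identically zero, and has a $\frac12$-Lipschitz gradient. Learning rates are searched in $[\eta_0,1]$, where $\eta_0=2^{-J}$ for an integer $J\ge0$. Put

$$
R_k(\eta)=\mathbb E\,L(\theta_T),\qquad R_k^*=\min_{\eta\in[\eta_0,1]}R_k(\eta).
$$

**Definition 1.** A *$\tau$-accurate report* is a family of functions $\widehat R_k$ on $[\eta_0,1]$, for $0<k\le m$, with $|\widehat R_k-R_k|\le\tau R_k$. A *rule* maps a report to a possibly random $\widehat\eta\ge0$. It knows all parameters except $L$. Its *ratio* on a class of losses is the supremum of $\mathbb E R_n(\widehat\eta)/R_n^*$ over $d,T,\eta_0$, losses in the class, and $\tau$-accurate reports.

**Definition 2.** A rule is *one-size* if it uses only $\widehat R_m$. A one-size rule is:

- *shift-invariant* if adding a constant to $\widehat R_m$ does not change its output distribution;
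- *single-winner* if it uses only the top pair among $(\eta,\widehat R_m(\eta))$, $\eta\in\Gamma$, under a fixed total order on pairs. Here $\Gamma\subset[\eta_0,1]$ is a finite grid that does not depend on $d$ or $T$.

Every function of the best grid learning rate, including linear scaling, has both properties. Single-winner rules describe the architecture of Koskela and Kulkarni with an arbitrary score and an arbitrary extrapolation map.

For a quadratic loss with Hessian eigenvalues $\lambda_i\in[0,\frac12]$, solving (2.1) gives

$$
R_k=B+(m/k)^2V,\qquad B(\eta)=\min L+\sum_i w_i(1-\eta\lambda_i)^{2T},\qquad V(\eta)=\frac{s_m^2\eta}{2}\sum_i v(\eta\lambda_i). \tag{2.2}
$$

Here $w_i=\lambda_i(\theta_i^*)^2/2$, where $\theta^*$ is a minimizer written in the eigenbasis, and

$$
v(x)=x\sum_{j=0}^{T-1}(1-x)^{2j}=\frac{1-(1-x)^{2T}}{2-x}.
$$

The quotient shows that $v$ increases on $[0,1]$, and the sum shows that it increases on $[1,\infty)$. The sum also shows that $v(x)/x$ is nonincreasing on $(0,1]$. We therefore have three properties, which we use throughout:

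- $B$ is nonincreasing on $[0,1]$.
- $V(\eta)/\eta$ is nondecreasing on $(0,\infty)$.
- $V(\eta)/\eta^2$ is nonincreasing on $(0,1]$.

## 3 Extrapolation for Quadratic Losses

### 3.1 Our Rules

Let $\Gamma=\{1,\frac12,\ldots,\eta_0\}$. For $x\ge0$, let $\psi(x)\ge1$ solve $\psi^2\log\psi=x^2$. We compare the existing rule (a), capped at $1$, with three new ones.

**(a) Linear rule.** Let $\widetilde\eta$ minimize $\widehat R_m$ on $\Gamma$. Output $\min\{1,\rho\widetilde\eta\}$.

**(b) Two-thirds rule.** Let $\widetilde\eta$ minimize $\widehat R_m(\eta)/\sqrt\eta$ on $\Gamma$. Output $\min\{1,\rho^{2/3}\widetilde\eta\}$.

**(c) Level rule.** Output the largest $\eta\in\Gamma$ with $\widehat R_m(\eta)\le10\,\psi(\rho)\min_\Gamma\widehat R_m$.

**(d) Two-size rule.** Put $\bar\tau=\max\{\tau,1/(8\rho^2-8)\}$. Apply the level rule with $\widehat R_m$ and $\rho$ replaced by

$$
\widehat U=\frac{4\widehat R_m-\widehat R_{m/2}}3+12\bar\tau\widehat R_m,\qquad \rho'=\rho\sqrt{\frac{8\bar\tau}{1+8\bar\tau}}.
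$$

The loss curve can have a wide, nearly flat valley, in which case its minimizer is uninformative. The score in (b) finds the right edge of the valley. Moving a factor $c$ beyond this edge costs at most order $c^2$ through noise. It costs at most order $\rho^2/c$ through bias that a still larger learning rate would remove. These costs balance at $c=\rho^{2/3}$.

### 3.2 Utility Analysis

The following theorem is proved in Appendix A.

**Theorem 3.** Let $\rho\ge2$ and $0<\tau\le1/10$. On quadratic losses in the model (2.1), rules (a)–(d) have ratios

$$
O(\rho^2),\qquad O(\rho^{4/3}),\qquad O(\psi(\rho)),\qquad O(\psi(\rho\sqrt\tau)),
$$

respectively. The constants are absolute.

**Remark 4.** With an exact curve and no grid, the constants are small. The largest $\eta\in[\eta_0,1]$ with $R_m(\eta)\le(\rho+1)R_m^*$ has ratio at most $\rho+2$. Linear scaling of the exact minimizer can have ratio arbitrarily close to $\rho^2$. For a 10% subsample, these numbers are 12 and 100.

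### 3.3 Privacy and Computational Cost

As in Koskela and Kulkarni (2023), suppose models are scored on public data. The privacy bounds of Papernot and Steinke (2022) hold for every total order on the outputs of the base algorithm. The two-thirds rule changes only this order and the post-processing. It therefore has the same privacy bound and training cost as the linear rule.

The level rule needs two selections on the subsample, one for the minimum and one for the largest admissible learning rate. In both cases, the utility guarantee assumes accurate scores and a search that visits every grid point.

## 4 Lower Bounds for Quadratic Losses

The next theorem shows that none of the powers of $\rho$ in Theorem 3 can be improved. The proof is in Appendix B.

**Theorem 5.** Let $\rho\ge2$ and $0<\tau\le1/10$. On quadratic losses with minimum zero in the model (2.1), the following hold with absolute constants.

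- (a) Every shift-invariant rule has ratio $\Omega(\rho^2/\log\rho)$.
- (b) Every single-winner rule has ratio $\Omega(\tau^2\rho^{4/3}/\log^2\rho)$.
- (c) Every one-size rule has ratio $\Omega(\rho/\log\rho)$.
- (d) Every rule has ratio $\Omega(\psi(\rho\sqrt\tau))$.

Since $R_m^*\le\rho^2R_n^*$, keeping the best subsample model already achieves ratio $\rho^2$. By (a), retraining with any function of the best learning rate improves on this guarantee by at most a logarithmic factor.

Parts (a) and (c) do not weaken as $\tau\to0$. Their proofs choose the Hessian spectrum so that a change in the bias is cancelled by a change in the variance at size $m$. With several sizes, the two terms can be separated. Theorems 3(d) and 5(d) show that a constant ratio is then achievable exactly when $\tau=O(\rho^{-2})$.

Part (b) must handle an arbitrary score. We construct a region of pairs (learning rate, loss) in which every point lies on two reported curves that stay in the region and require very different final learning rates. The point of the region that the score ranks highest is then the winner on both curves.

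## 5 Beyond Quadratic Losses

For convex losses, extrapolation can fail however close $m$ is to $n$. The proof is in Appendix C.

**Theorem 6.** Let $\rho>1$ and $\tau,\zeta\in(0,1)$. There are $d,T,\eta_0$ and two convex Lipschitz losses, with $\frac12$-Lipschitz gradients and minimum zero, whose risks $R^1,R^2$ in the model (2.1) satisfy:

- (i) $|R_k^1(\eta)-R_k^2(\eta)|\le\tau R_k^2(\eta)$ for all $k\le m$ and $\eta\in[0,1]$;
- (ii) $R_n^*\le\zeta R_m^*$ for both losses;
- (iii) for every $\eta\ge0$, at least one loss has $R_n(\eta)\ge R_m^*/2$.

Consequently, every rule has infinite ratio on smooth convex losses.

For the consequence, note that by (i) the curves $R_k^1$ form a valid report for both losses. By (ii) and (iii), the expected ratio on one of them is at least $1/(4\zeta)$.

Finally, the hard examples do not depend on omitting clipping and minibatches. The following proposition is proved in Appendix D.

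**Proposition 7.** Fix $\sigma,\gamma,C,T$ and $L$. Run DP-SGD, with Poisson sampling and clipping, on $k$ copies of a record with loss $m^{-2}L(m\theta)$. Then $m^2$ times its expected final loss differs by $o(1)$, as $m\to\infty$, from the risk of (2.1) for $L$ with noise scale $\sigma Cm/(\gamma k)$. This holds uniformly for bounded $\eta$ and for $k/m$ in a compact subset of $(0,\infty)$.

Each lower bound uses finitely many losses. Applying it with $\tau/2$ therefore gives the same bound, up to a constant, for DP-SGD itself when $m$ is large. This extension covers rules with bounded outputs, fractions $k/m$ bounded below and, in Theorem 5(b), a fixed grid.

## 6 Discussion

For quadratic losses and fixed reporting accuracy, the worst-case exponent of subsample tuning is $2$ with linear scaling. It drops to $4/3$ with a better score and to $1$ with a second selection, and these exponents are optimal. Convexity and smoothness alone give no guarantee.

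These worst-case results do not contradict the good performance of linear scaling on standard benchmarks, and we have run no experiments. The upper bounds take the accuracy of the scores as an assumption. The lower bounds do not cover tuners that inspect gradients or model parameters, or that lower $\sigma$ during tuning. Logarithmic gaps remain in the first three rows of the table.

# Appendix

## A Proof of Theorem 3

Write $R=R_m$. Rules (a)–(c) are unchanged when the report is multiplied by a positive constant, so we may assume $R\le\widehat R_m\le2R$.

Let $\eta_m\in\Gamma$ attain $r=\min_\Gamma R$, and let $\eta_n$ attain $R_n^*$. Rounding $\eta_n$ up to the grid increases $R_n$ by a factor of at most $4$. Hence

$$
r\le4\rho^2R_n^*. \tag{A.1}
$$

**Part (a).** We have $R_n(\widehat\eta)\le B(\widetilde\eta)+V(\widetilde\eta)\le2r\le8\rho^2R_n^*$.

**Part (b).** Put $c=\rho^{2/3}$. The choice of $\widetilde\eta$ gives

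$$
R(\widetilde\eta)\le2\sqrt{\widetilde\eta/\eta}\;R(\eta)\qquad(\eta\in\Gamma). \tag{A.2}
$$

If $\eta_m\ge\widetilde\eta/16$, then $R(\widetilde\eta)\le8r$. Otherwise, (A.2) at $\widetilde\eta/16$ gives $R(\widetilde\eta)\le8r+V(\widetilde\eta)/2$. In both cases $R(\widetilde\eta)\le16r$, so

$$
\rho^{-2}V(\widehat\eta)\le16c^2\rho^{-2}r\le64c^2R_n^*.
$$

It remains to bound $B(\widehat\eta)$. If $\eta_n\le\widehat\eta$, it is at most $R_n^*$. If $c<16$, it is at most $16r\le1024c^2R_n^*$.

In the remaining case, $16\widetilde\eta\le c\widetilde\eta<\eta_n$. Then (A.2) at $16\widetilde\eta$ gives $2R(\widetilde\eta)\le B(\widetilde\eta)+V(16\widetilde\eta)$, so $V(16\widetilde\eta)\ge R(\widetilde\eta)\ge B(\widehat\eta)$. Therefore

$$
R_n^*\ge\rho^{-2}V(c\widetilde\eta)\ge\frac{c}{16\rho^2}B(\widehat\eta)=\frac{B(\widehat\eta)}{16c^2}.
$$

**Part (c).** This argument holds for every $\rho\ge1$. Write $\psi=\psi(\rho)$. The rule ensures that $\widehat\eta\ge\eta_m$ and $R(\widehat\eta)\le20\psi r$. By (A.1), $\rho^{-2}V(\widehat\eta)\le80\psi R_n^*$.

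Suppose $G=B(\widehat\eta)/R_n^*>1$. Then $\widehat\eta<1$, and maximality gives $R(2\widehat\eta)>5\psi r$. Since $B(2\widehat\eta)\le r$, we obtain

$$
V(\widehat\eta)\ge V(2\widehat\eta)/4>\psi r.
$$

In particular $\widehat\eta\ne\eta_m$, so $\widehat\eta/2\ge\eta_m$ and $B(\widehat\eta/2)\le r$. Lemma A.1 below gives

$$
G\log G\le\tfrac32\rho^2/\psi=\tfrac32\psi\log\psi.
$$

Thus $G\le\frac32\psi$, and the ratio is at most $82\psi$.

**Part (d).** By (2.2), $(4R_m-R_{m/2})/3=B$ and $R_{m/2}\le4R$. The first term of $\widehat U$ is therefore within $\frac83\bar\tau R$ of $B$. Since $\bar\tau\le1/10$,

$$
B+8\bar\tau R\le\widehat U\le2(B+8\bar\tau R).
$$

Moreover, $B+8\bar\tau R=(1+8\bar\tau)R_{n/\rho'}$ and $1\le\rho'\le\max\{1,\rho\sqrt{8\tau}\}$. Apply part (c) with subsample size $n/\rho'$. The claim follows because $\psi\ge1$ and $\psi(ax)\le a\psi(x)$ for $a\ge1$. ∎

### A.1 Auxiliary Lemma

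**Lemma A.1.** Let $\eta\in(0,1]$, $V(\eta)>0$ and $G=B(\eta)/R_n^*>1$. Then

$$
G\log G\le\frac4e\cdot\frac{\rho^2B(\eta/2)}{V(\eta)}.
$$

*Proof.* Since $G>1$, we have $\eta_n=x\eta$ for some $x>1$. Put $\beta=B(\eta)/B(\eta/2)$.

The function $\phi(u)=-\log(1-u)$ has derivative in $[1,2]$ on $[0,\frac12]$. For $u=\eta\lambda_i$, this gives

$$
\phi(xu)-\phi(u)\le4x\big(\phi(u)-\phi(u/2)\big).
$$

Draw $i$ with probability proportional to its contribution to $B(\eta)$, treating $\min L$ as a term with eigenvalue zero. Set $Y=2T(\phi(\eta\lambda_i)-\phi(\eta\lambda_i/2))$. Then $\mathbb Ee^Y=1/\beta$, and Jensen's inequality gives

$$
\frac1G\ge\frac{B(x\eta)}{B(\eta)}\ge\mathbb Ee^{-4xY}\ge\beta^{4x}.
$$

Thus $\log G\le4x\log(1/\beta)$. Also $R_n^*\ge\rho^{-2}xV(\eta)$, so $G\le\beta\rho^2B(\eta/2)/(xV(\eta))$. Multiply these two bounds and use $\beta\log(1/\beta)\le1/e$. ∎

## B Proof of Theorem 5

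### B.1 Reduction to Limiting Profiles

A *profile* is a pair of functions

$$
\bar B(t)=\sum_i\bar w_ie^{-\ell_it},\qquad \bar V(t)=t\int(1-e^{-\ell t})\,\nu(d\ell).
$$

The sum is finite and nonzero, with $\bar w_i\ge0$ and $\ell_i>0$. The measure $\nu$ is finite on $[0,\infty]$, and its mass at infinity contributes a multiple of $t$. Write $\bar R=\bar B+\bar V$ and $\bar R_n=\bar B+\rho^{-2}\bar V$.

**Lemma B.1.** Fix finitely many profiles and $t_{\max}>0$. There are quadratic losses with minimum zero, with common $d,T$ and a common scale $\kappa>0$, such that $B(\eta)/\kappa$ and $V(\eta)/\kappa$ approximate $\bar B(t_{\max}\eta)$ and $\bar V(t_{\max}\eta)$ uniformly on $[0,1]$, to any prescribed accuracy. Profiles with the same $\nu$ and $\ell_i$ can be given the same Hessian.

*Proof.* The map sending $\ell$ to the function $t(1-e^{-\ell t})$ is continuous from $[0,\infty]$ to $C[0,t_{\max}]$. For large $N$, we may therefore replace each $\nu$ by $1/N$ times a finite counting measure on $[0,\infty)$.

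For each point $\ell$ of this measure, create a coordinate with eigenvalue $\lambda=\ell t_{\max}/(2T)$ and minimizer zero. With $t=t_{\max}\eta$, we have, uniformly as $T\to\infty$,

$$
(1-\eta\lambda)^{2T}\to e^{-\ell t},\qquad v(\eta\lambda)\to\tfrac12(1-e^{-\ell t}).
$$

This realizes $\bar V$ with $\kappa=s_m^2N/(4t_{\max})$.

For each $\ell_i$, add a coordinate in the same way, and choose its minimizer so that $w_i=\kappa\bar w_i$. These coordinates realize $\bar B$ and change $V/\kappa$ by $O(1/N)$. Equalize dimensions by adding zero eigenvalues. ∎

Call a *fast* profile $f$ and a *slow* profile $s$ *$G$-separated* if there are times $t_*,t_f,t_s>0$ with

$$
\rho^{-2}\bar V_f(t_*)\ge G\,\bar R_{n,f}(t_f),\qquad \bar B_s(t_*)\ge G\,\bar R_{n,s}(t_s). \tag{B.1}
$$

Choose $t_{\max}$ and $\eta_0$ so that these times lie in $[\eta_0t_{\max},t_{\max}]$, and realize the profiles accurately. Every $\eta\ge t_*/t_{\max}$ then has ratio at least $G/2$ on the fast loss. Every smaller $\eta$ has ratio at least $G/2$ on the slow loss. A rule with the same output distribution on both losses thus has ratio at least $G/4$.

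Since $\bar R$ is bounded away from zero on $[0,t_{\max}]$, we can also make $\kappa\bar R$ approximate $R_m$ to any relative accuracy. Below, $\Lambda=1+2\log\rho$.

### B.2 Parts (a) and (c)

Let $\mathsf U[x,x+h]$ be the uniform probability measure on $[x,x+h]$. Its variance profile is

$$
\bar V(t)=t-\frac{e^{-xt}-e^{-(x+h)t}}h. \tag{B.2}
$$

This is always at most $t$. For $\mathsf U[1,2]$ it is at least $t/2$ when $t\ge1$.

**Part (a).** Put $a=\rho^{-2}$ and take

$$
\bar B_f=e^{-2t},\quad\nu_f=\mathsf U[0,a]+\mathsf U[1,2],\qquad \bar B_s=a^{-1}e^{-at}+e^{-t},\quad\nu_s=2\mathsf U[1,2].
$$

By (B.2),

$$
\bar R_s=2t+a^{-1}e^{-at}-e^{-t}+2e^{-2t}=\bar R_f+a^{-1}.
$$

A shift-invariant rule therefore treats the reports $\kappa\bar R_f$ and $\kappa\bar R_s$ identically.

Take $t_*=\rho^2$, $t_f=\log\rho$ and $t_s=2\rho^2\log\rho$. Then

$$
\rho^{-2}\bar V_f(t_*)\ge\tfrac12,\quad\bar R_{n,f}(t_f)\le\Lambda\rho^{-2},\qquad\bar B_s(t_*)\ge\rho^2/e,\quad\bar R_{n,s}(t_s)\le2\Lambda.
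$$

So (B.1) holds with $G=\rho^2/(2e\Lambda)$.

**Part (c).** Put $a=1/\rho$ and take

$$
\bar B_f=e^{-t}+e^{-(1+a)t},\quad\nu_f=\mathsf U[1,2],\qquad\bar B_s=e^{-at}+e^{-2t},\quad\nu_s=\mathsf U[a,1+a].
$$

Both profiles have $\bar R=t+e^{-2t}+e^{-(1+a)t}$, so they admit the same report at size $m$.

Take $t_*=\rho$, $t_f=2\log\rho$ and $t_s=\rho\log\rho$. Then

$$
\rho^{-2}\bar V_f(t_*)\ge\frac1{2\rho},\quad\bar R_{n,f}(t_f)\le\frac{2\Lambda}{\rho^2},\qquad\bar B_s(t_*)\ge\frac1e,\quad\bar R_{n,s}(t_s)\le\frac{2\Lambda}\rho.
$$

So (B.1) holds with $G=\rho/(2e\Lambda)$.

### B.3 Part (b)

Set

$$
\omega=\tau/4,\quad c=\rho^{2/3},\quad Y_1=c^2/\omega,\quad Y_2=2c/\omega,\quad u(t)=\max\{Y_1,Y_2t\}.
$$

Take $t_{\max}=cY_1\Lambda/\omega$ and $\eta_0\le1/t_{\max}$.

**Claim.** Let $t_0>0$ and $1+t_0\le y\le u(t_0)$. There are two profiles that are $\omega^2c^2/(2e\Lambda^2)$-separated, using times in $[1,t_{\max}]$, and that both satisfy

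$$
|\bar R(t_0)-y|\le2\omega y,\qquad(1-\omega)(1+t)\le\bar R(t)\le(1+\omega)u(t)\quad(t\ge0). \tag{B.3}
$$

We first deduce (b). Let $\Gamma$ be the grid of the rule. For each $t\in t_{\max}\Gamma$, choose finitely many values $y\in[1+t,u(t)]$ that approximate every point of this interval within a factor $1+\omega$. Let $\mathcal U$ be the finite set of all the resulting pairs $(t,y)$.

Apply the Claim to every point of $\mathcal U$, and realize all these profiles together by Lemma B.1. This fixes $d,T,\kappa$. The rule's order now ranks $\mathcal U$ through the map $(t,y)\mapsto(t/t_{\max},\kappa y)$. Let $(t_0,y)$ be the top element.

For each of the two losses attached to this element, report $\kappa y$ at $t_0$. At the other grid points, report $\kappa\bar R$ with $\bar R$ rounded to a value allowed by $\mathcal U$. By (B.3), these values are within relative error $3\omega$ of $\kappa\bar R$, so they are $\tau$-accurate for an accurate enough realization. Both reports have the same winner, and (b) follows.

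*Proof of the Claim.* We distinguish two cases.

**Case 1: $y\le Y_1$.** Put $b=\max\{y-t_0,\omega y\}\in[1,y]$ and $t_*=cy/\omega$. Take

$$
\bar B_f=be^{-\omega t/y},\quad\bar V_f=t+ct(1-e^{-t/t_*}),\qquad\bar B_s=be^{-t/t_*},\quad\bar V_s=t.
$$

For both profiles,

$$
b-\omega t\le\bar B\le b,\qquad t\le\bar V\le\min\{t+\omega t^2/y,\ \omega Y_2t\}.
$$

Together with $t_0\le y$ and $y\le b+t_0\le(1+\omega)y$, these inequalities give (B.3).

With $t_f=2(y/\omega)\log\rho$, we have

$$
\bar V_f(t_*)\ge\frac{c^2y}{2\omega},\qquad\bar R_{n,f}(t_f)\le\frac{y\Lambda^2}{\omega\rho^2}.
$$

With $t_s=2t_*\log\rho$, we have

$$
\bar B_s(t_*)\ge\frac{\omega^2t_*}{ec},\qquad\bar R_{n,s}(t_s)\le\frac{t_*\Lambda}{\rho^2}.
$$

Separation follows from $\rho^2=c^3$.

**Case 2: $y>Y_1$.** Now $\lambda=y/t_0\in[1,Y_2]$. Take

$$
\bar V_f=\bar V_s=\lambda t,\qquad\bar B_f=e^{-\omega t},\qquad\bar B_s=\omega Y_1e^{-t/Y_1}.
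$$

Both biases are positive and lie between $1-\omega t$ and $\omega Y_1$, which gives (B.3).

Take $t_*=Y_1$, $t_f=(2/\omega)\log\rho$ and $t_s=2Y_1\log\rho$. Then

$$
\bar V_f(t_*)=\lambda Y_1,\quad\bar R_{n,f}(t_f)\le\frac{\lambda\Lambda}{\omega\rho^2},\qquad\bar B_s(t_*)=\frac{\omega Y_1}e,\quad\bar R_{n,s}(t_s)\le\frac{Y_1Y_2\Lambda}{\rho^2}.
$$

These bounds again give the claimed separation.

### B.4 Part (d)

Put $K=\psi(\rho\sqrt\tau)$. Every rule has ratio $\Omega(1)$, because for $L(\theta)=\theta^2/4$ with $\eta_0=1$ replaced by the pair of profiles below the argument only improves; to be explicit, we treat $K\ge2$ first and $K<2$ at the end.

Let $K\ge2$, $b=\tau\Lambda/2$ and $t_*=K\Lambda$. Take

$$
\bar V_f=\bar V_s=t,\qquad\bar B_f=\rho^2e^{-t},\qquad\bar B_s=\rho^2e^{-t}+be^{-t/t_*}.
$$

Realize both profiles with the same Hessian. We have $\bar R_f\ge\Lambda$, and the biases differ by at most $\tau\Lambda/2$. The true variances are identical, so the exact curves of the fast loss form a $\tau$-accurate report for both losses at every $k\le m$.

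For $t_f=4\log\rho$, we have $\bar R_{n,f}(t_f)\le2\Lambda\rho^{-2}$, while $\bar V_f(t_*)=K\Lambda$. For $t_s=t_f+t_*\log K$, the identity $\Lambda\rho^{-2}=2b/(K^2\log K)$ gives

$$
\bar R_{n,s}(t_s)\le\frac{2\Lambda}{\rho^2}+\frac bK+\frac{\Lambda K\log K}{\rho^2}\le\frac{6b}K.
$$

Since $\bar B_s(t_*)\ge b/e$, (B.1) holds with $G=K/(6e)$.

If $K<2$, a constant lower bound suffices. Use the single profile $\bar B=\rho^{-2}e^{-t}$, $\bar V=t$ as both the fast and the slow profile. With $t_*=t_f=t_s=1$, it satisfies (B.1) with $G=1/(1+e)$. ∎

### B.5 Details for Remark 4

Let $\widehat\eta$ be the learning rate in the remark. If $\eta_n\le\widehat\eta$, then

$$
R_n(\widehat\eta)\le R_n^*+\rho^{-2}(\rho+1)R_m^*\le(\rho+2)R_n^*.
$$

Otherwise $\widehat\eta<1$, so $R_m(\widehat\eta)=(\rho+1)R_m^*$. Since $B(\widehat\eta)\le R_m^*$, we have $V(\widehat\eta)\ge\rho B(\widehat\eta)$. Together with $R_n^*\ge\rho^{-2}V(\widehat\eta)$, this bounds the ratio by $\rho+1$.

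For the linear rule, take $\bar B=Me^{-t}$ and $\bar V=t^2$, which is the limit of $t(1-e^{-\ell t})/\ell$ as $\ell\to0$. The unique minimizer $t_m$ of $\bar R$ solves $Me^{-t_m}=2t_m$. Then

$$
\bar R_n(\rho t_m)\ge t_m^2,\qquad\bar R_n(t_m+2\log\rho)=\rho^{-2}\big(2t_m+(t_m+2\log\rho)^2\big).
$$

The resulting lower bound on the ratio tends to $\rho^2$ as $M\to\infty$. Apply Lemma B.1 with a search range containing these times.

## C Proof of Theorem 6

Both losses contain a large penalty outside a ball. At sizes up to $m$, the noise drives the iterates out of the ball as soon as the two losses begin to differ, and the penalty hides the difference. At size $n$, the penalty confines the iterates over a wider range of learning rates.

**Normalization.** Put $t=\rho^2\eta$, $w=tm/k$ and $\beta=T/(2\rho^2)$. We construct convex functions $F$ on $\mathbb R^D\times\mathbb R^D\times\mathbb R$ with $\beta$-Lipschitz gradients, and set

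$$
L(\theta)=\frac{a^2\rho^2}{T}F(\theta/a),\qquad a=\frac{s_m\sqrt{TD}}{\rho^2}.
$$

Then $\nabla L$ is $\frac12$-Lipschitz. After dividing the iterates by $a$, (2.1) becomes

$$
\theta_{j+1}=\theta_j-\frac tT\nabla F(\theta_j)+\xi_j,\qquad\xi_j\sim\mathcal N\Big(0,\frac{w^2}{TD}I\Big).
$$

We measure risk in units of $F$. The small constants $\delta,\epsilon$ below are unrelated to privacy.

**Construction.** Put $t_1=1+\delta^2$, $t_2=1+\delta$ and $f_1(t)=(t_2-t)_+/\delta$. Let $f_2$ equal $f_1$ on $[0,t_1]$, decrease linearly to zero on $[t_1,\rho^2]$, and vanish afterwards.

As $\delta\to0$, $f_2(\rho t_2)\to\rho/(\rho+1)>\frac12$. Fix $\delta<\frac14$ such that $t_2<\rho$, $f_2$ is convex and $f_2(\rho t_2)>\frac12$. Put

$$
c_\delta=\frac{(1-1/t_1)^2}8,\qquad\epsilon=\min\Big\{\frac{\tau\delta c_\delta}6,\ \frac{\delta^2}{32\rho}\Big\}.
$$

There is a convex piecewise linear function on $\mathbb R$ whose gradient flow from zero has value $f_i(t)$ at time $t$. To obtain it, replace each piece of $f_i$ of slope $-\alpha^2$ and duration $\Delta$ by a piece of slope $-\alpha$ and length $\alpha\Delta$. Extend linearly to the left and by zero to the right.

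Let $g_i(z)$ be the average of this function over $[z,z+1/(\beta\sqrt\delta)]$. Then $g_i$ is convex and $\delta^{-1/2}$-Lipschitz, has minimum zero, and has a $\beta$-Lipschitz derivative.

Define $h$ and $p$ by $h(0)=p(0)=0$ and

$$
h'(r)=\min\{\beta(r-1)_+,\tfrac12\},\qquad p'(r)=\min\{\beta(r-t_1)_+,1/\delta\}.
$$

The two losses are

$$
F^1(x,y,z)=h(\|x\|)+\epsilon g_1(z/\sqrt\epsilon)+\epsilon p(\|y\|),\qquad F^2(x,y,z)=h(\|x\|)+\epsilon g_2(z/\sqrt\epsilon).
$$

**Reduction to deterministic recursions.** Let $t\le\rho^2$. The three blocks evolve separately, and each gradient step is $1$-Lipschitz.

Without noise, the final value of $g_i$ tends to $f_i(t)$ as $T\to\infty$, uniformly in $t$. Indeed, outside windows of length $O(1/T)$ at the kinks, the iterates move at the speed of the flow. An inner window is crossed in time $O(1/T)$, and the value is $O(1/T)$ once the last window is reached. Adding noise changes the expected final value by at most $w\sqrt{T/(D\epsilon\delta)}$.

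For the $x$-block, $\Phi(r)=r-(t/T)h'(r)$ is nondecreasing and $1$-Lipschitz, with $0\le\Phi(r)\le r$. Define

$$
r_0=0,\qquad r_{j+1}^2=\Phi(r_j)^2+w^2/T.
$$

Split the noise of this block into components parallel and orthogonal to $x_j$. Then

$$
\|x_{j+1}\|^2=\big(\Phi(\|x_j\|)+\xi_\parallel\big)^2+\|\xi_\perp\|^2.
$$

By the triangle inequality in $\mathbb R^2$, each step increases $\big|\|x_j\|-r_j\big|$ by at most $|\xi_\parallel|+\big|\|\xi_\perp\|-w/\sqrt T\big|$. This quantity has expectation at most $3w/\sqrt{TD}$. Hence $\mathbb E\big|\|x_T\|-r_T\big|\le3w\sqrt{T/D}$. The same argument applies to the $y$-block of $F^1$, with a deterministic radius $r_T'\le w$.

For any $\iota>0$, choosing first $T$ and then $D$ large therefore gives

$$
\begin{aligned}
\big|R_k^1-h(r_T)-\epsilon f_1(t)-\epsilon p(r_T')\big|&\le\iota(1+w),\\
\big|R_k^2-h(r_T)-\epsilon f_2(t)\big|&\le\iota(1+w),
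\end{aligned} \tag{C.1}
$$

for all $t\le\rho^2$ and $w\ge0$. Below, $\iota$ is sufficiently small and $T$ is sufficiently large in terms of $\rho,\tau,\zeta,\delta$.

**Escape at small sizes.** Suppose $t\le w$ and $w\ge t_1$. Then

$$
r_{j+1}^2\ge r_j^2+\frac{w^2-wr_j\mathbf 1\{r_j>1\}}T.
$$

The sequence $r_j$ is nondecreasing, and $r_j^2\le jw^2/T$. Thus at most $T(1-w^{-2})$ indices $j<T$ have $r_j>1$. Summing gives $r_T^2\ge w^2-(w-1/w)r_T$, which is equivalent to

$$
(r_T-1)(r_T+1+w-1/w)\ge\frac{(w-1)^2(w+1)}w.
$$

Since $r_T\le w$, we get $r_T-1\ge(w-1)^2/(2w)$. Using $h(r)\ge(r-1)/2-1/(8\beta)$, we conclude that

$$
h(r_T)\ge c_\delta w. \tag{C.2}
$$

**Confinement at size $n$.** Suppose $t=\rho^2$ and $w=\rho$. For $\bar r=1+\rho^2/T$, we have $\Phi(\bar r)=1+\rho^2/(2T)$, so $\Phi(\bar r)^2+\rho^2/T\le\bar r^2$. By induction $r_T\le\bar r$, and

$$
h(r_T)\le1/(8\beta). \tag{C.3}
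$$

**Proof of (i).** For $k\le m$ we have $t\le w$.

If $w\le t_1$, then $p(r_T')=0$ and $f_1(t)=f_2(t)\ge1-\delta$. By (C.1), the risks differ by at most $6\iota$ and are both at least $\epsilon/2$.

If $w>t_1$, then $|f_1-f_2|\le1$ and $p(r_T')\le w/\delta$, so the risks differ by at most $3\epsilon w/\delta$. By (C.2), both are at least $c_\delta w/2$.

The choices of $\iota$ and $\epsilon$ give (i) in both cases. Now choose $\eta_0\le\rho^{-2}$. The lower bounds just obtained, together with (C.1) at $t=w=1$, show that both losses satisfy

$$
\epsilon/2\le R_m^*\le\epsilon+2\iota. \tag{C.4}
$$

**Proof of (ii).** At size $n$ and $t=t_2$, we have $w<1$ and $f_1(t)=0$, so $R_n^1\le2\iota$. At $t=\rho^2$, (C.3) gives $R_n^2\le1/(8\beta)+(1+\rho)\iota$. Both bounds can be made smaller than $\zeta\epsilon/2$.

**Proof of (iii).** If $t\le\rho t_2$, then (C.1) gives $R_n^2\ge\epsilon f_2(\rho t_2)-3\iota$.

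Now let $t\ge\rho t_2$, with no upper restriction on $t$. The gradient in the $y$-block has norm at most $\epsilon/\delta$. Its accumulated noise has expected norm $(1-o(1))t/\rho$ as $D\to\infty$. Hence

$$
\mathbb E\|y_T\|\ge t_2\big(1-\rho\epsilon/\delta-o(1)\big)\ge t_2-\delta/8.
$$

Since $p(r)\ge(r-t_1)/\delta-1/(2\beta\delta^2)$, we obtain $R_n^1\ge0.6\,\epsilon$.

By (C.4), the lower bound in each case exceeds $R_m^*/2$ when $\iota$ is small. ∎

## D Proof of Proposition 7

Let $N_j$ be the batch size and put $A_j=N_j/(\gamma k)$. Then $A_j$ is independent of the past, with mean $1$ and variance at most $1/(\gamma k)$. The rescaled iterates $\varphi_j=m\theta_j$ satisfy

$$
\varphi_{j+1}=\varphi_j-\eta\big(A_j\operatorname{clip}(\nabla L(\varphi_j),mC)+mZ_j\big).
$$

Let $\varphi_j^\circ$ be the iterates of (2.1) driven by the same noise $mZ_j$, and let $e_j=\|\varphi_j-\varphi_j^\circ\|_{L^2}$. Clipping is $1$-Lipschitz, so

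$$
e_{j+1}\le\big(1+\tfrac\eta2\|A_j\|_{L^2}\big)e_j+\eta\big\|A_j\operatorname{clip}(\nabla L(\varphi_j^\circ),mC)-\nabla L(\varphi_j^\circ)\big\|_{L^2}.
$$

On the stated parameter sets, the $\varphi_j^\circ$ have uniformly bounded fourth moments. The last term therefore tends to zero uniformly, and $e_T\to0$ because $T$ is fixed. Since $\nabla L$ is Lipschitz, $\mathbb EL(\varphi_T)-\mathbb EL(\varphi_T^\circ)\to0$ uniformly as well. ∎
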